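# A short proof of asymptotic normality of a kernel estimate for a repulsive pairwise interaction point process of finite range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Morsli's central limit theorems for the kernel estimator of the interaction function of a stationary point process with a nonnegative pair potential of finite range. The estimator is built from isolated pairs of points, and inserting such a pair leaves all the others intact. One application of the Georgii-Nguyen-Zessin formula therefore gives an approximate differential equation for the characteristic function. Besides the original conditions on the kernel and the bandwidth, we assume summable coupling coefficients and the local regularity on which the original proofs rely. The argument also corrects the limiting covariance at opposite points. As a complement, we show that for the final ratio estimator the coupling condition can be replaced by ergodicity.

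**Keywords:** pairwise interaction point process, kernel estimator, isolated pairs, Georgii-Nguyen-Zessin formula, Stein-Tikhomirov method.

## 1 Introduction

A stationary pairwise interaction point process is specified by an activity $\beta$ and an interaction function $G$. For repulsive interactions of finite range, Morsli [14] estimates $\beta G$ by a ratio $\widehat G_n=\widehat H_n/\widehat{\bar F}_n$, whose numerator is a kernel sum over isolated pairs. The main results of that paper, Theorems 3.3 and 3.4, assert the asymptotic normality of $\widehat H_n$ and $\widehat G_n$. The proof there splits the variance into eight integrals involving conditional intensities of order up to four. It then approximates by $m_n$-dependent fields using [8], and applies the central limit theorem of [20].

We know of no other proof. A different estimator, based on orthogonal series, is treated in [1]. The general limit theorems for Gibbs functionals in [10] require a subcritical percolation condition. Those for conditionally centred fields ([11], [5]) need no mixing, but the triangular array version in [5] asks for bounded fourth moments, which the normalized kernel sums do not have.

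The purpose of this note is to prove both theorems directly, without a variance expansion, an approximating field or an auxiliary central limit theorem. The proof rests on one observation: inserting an isolated pair changes $\widehat H_n$ by an amount that does not depend on the rest of the configuration. Our statements differ from the printed ones in three respects, explained in Remark 1. We list the regularity assumptions that [14] uses in its proofs, we correct the covariance between the estimates at $t$ and $-t$, and we specify the distance between configurations in the dependence condition.

The techniques have well-known sources. Deriving a normal limit from a differential equation for the characteristic function goes back to Stein [17] and Tikhomirov [18]; see [4] and [11] for random fields, and [3] for Stein's method applied to isolated components of random graphs. Compensated sums are the innovations of [2], and our identity (4.5) is a two-point form of the integration by parts applied to them by Torrisi [19]. The closest statistical precedent is Coeurjolly and Morsli [6], who compensate the number of isolated points by an empty volume and obtain normality under ergodicity by citing a general limit theorem. Our Theorem 3.1 is a variance bound of the type given in [8, Proposition 1] for the coefficients of Wu [21].

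Section 2 recalls the tools, and Section 3 states the results. The theorems of [14] are proved in Sections 4.1–4.5. Section 4.6, which is not needed for them, contains the complement on ergodic processes.

## 2 Basic tools

Let $N_{lf}$ be the space of locally finite subsets of $\mathbb R^d$. We write $B(u,R)$ for a closed Euclidean ball, $o$ for the origin, and $|\cdot|$ for volume or cardinality. A point process $\mathbf X$ has Papangelou conditional intensity $\lambda$ if it satisfies the Georgii-Nguyen-Zessin (GNZ) formula ([9], [15])

$$\mathrm E\sum_{u\in\mathbf X}f(u,\mathbf X\setminus\{u\})=\mathrm E\int f(u,\mathbf X)\lambda(u,\mathbf X)\,du\tag{2.1}$$

for all measurable $f\ge0$. Applying it twice gives

$$\mathrm E\sum_{u,v\in\mathbf X}^{\ne}f(u,v,\mathbf X\setminus\{u,v\})=\mathrm E\iint f(u,v,\mathbf X)\lambda(u,\mathbf X)\lambda(v,\mathbf X\cup\{u\})\,du\,dv.\tag{2.2}$$

Both formulas extend by linearity to complex $f$ for which the right side converges absolutely.

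We also use the Efron-Stein inequality ([7], [16]). Let $\Phi$ be a square integrable function of countably many independent variables $\varepsilon_l$, and let $\Phi^{(l)}$ be its value when $\varepsilon_l$ is replaced by an independent copy. Then

$$\operatorname{Var}\Phi\le\tfrac12\sum_l\mathrm E\big(\Phi-\Phi^{(l)}\big)^2.\tag{2.3}$$

The countable case follows from the finite one by Jensen's inequality and martingale convergence.

## 3 Assumptions and the main results

Throughout, $\mathbf X$ is a stationary point process with conditional intensity

$$\lambda(u,\mathbf x)=\beta\prod_{v\in\mathbf x\setminus\{u\}}G(v-u).\tag{3.1}$$

Here $\beta>0$, and $G:\mathbb R^d\to[0,1]$ is measurable, even, and equal to $1$ outside $B(o,R)$; see [13] for background. Put

$$h(u,\mathbf x)=\mathbf 1(\mathbf x\cap B(u,R)=\emptyset),\qquad h_u=h(u,\mathbf X),\qquad \bar F(t)=\mathrm E[h_oh_t].$$

By stationarity $\bar F$ is even. In [14], $\beta$ and $\bar F(t)$ are written $\beta^\star$ and $\bar F(o,t)$.

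The process is observed in cubes $\Lambda_n$ increasing to $\mathbb R^d$, and $W_n=\{u:B(u,2R)\subset\Lambda_n\}$. An ordered pair $(u,v)$ of distinct points of $\mathbf x$ is *isolated* if $\|v-u\|\le R$ and $B(u,R)\cup B(v,R)$ contains no other point of $\mathbf x$. Let $\mathscr P(\mathbf x)$ be the set of these pairs. With the convention $c/0=0$, the estimators of [14] are

$$\widehat H_n(t)=\frac1{b_n^d|W_n|}\sum_{(u,v)\in\mathscr P(\mathbf X)}\mathbf 1_{W_n}(u)\,K\Big(\frac{v-u-t}{b_n}\Big),$$

$$\widehat{\bar F}_n(t)=\frac1{|W_n|}\sum_{u\in\mathbf X\cap W_n}h(u,\mathbf X\setminus\{u\})\,h(u+t,\mathbf X\setminus\{u\}),\qquad \widehat G_n(t)=\frac{\widehat H_n(t)}{\widehat{\bar F}_n(t)}.$$

**Condition $K(d)$.** The kernel $K\ge0$ is bounded, has bounded support and has integral $1$. The bandwidths $b_n>0$ tend to $0$, and $a_n:=(b_n^d|W_n|)^{1/2}\to\infty$.

**Condition $K(d,m)$.** For the integer $m\ge1$, we have $\int z^\alpha K(z)\,dz=0$ for all multi-indices with $0<|\alpha|<m$.

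For $q>0$ and $i\in\mathbb Z^d$, define the cell $\Delta_i=q(i+[-\frac12,\frac12)^d)$ and set $\mathbf X_i=(\mathbf X\cap\Delta_i)-qi$.

**Condition $\mathscr W_0$.** For some $q$, we have $\mathbf X_i=\widetilde F(\varepsilon_{i-l},\,l\in\mathbb Z^d)$ with $\widetilde F$ measurable and $(\varepsilon_l)$ i.i.d. If $\mathbf X_i^\star$ is obtained by replacing $\varepsilon_0$ by an independent copy, then the numbers $\delta_i=\mathbb P(\mathbf X_i\ne\mathbf X_i^\star)^{1/2}$ are summable.

We fix distinct points $t_1,\dots,t_p$ with $0<\|t_j\|<R$; this covers all points considered in [14]. Set

$$\kappa_{jl}=\begin{cases}\int K^2(z)\,dz&\text{if } l=j,\\ \int K(z)K(-z)\,dz&\text{if } t_l=-t_j,\\ 0&\text{otherwise,}\end{cases}\qquad \sigma_H=\big[\beta^2G(t_j)\bar F(t_j)\kappa_{jl}\big]_{j,l=1}^p.$$

### 3.1 The compensator of the kernel-type estimator

Define

$$V_n(s)=\frac1{|W_n|}\int_{W_n}h_uh_{u+s}\,du,\qquad \widetilde H_n(t)=\beta^2\int K(z)\,(GV_n)(t+b_nz)\,dz.$$

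Then $\mathrm EV_n(s)=\bar F(s)$. We put

$$\eta_n=\sup_{\|s\|\le R}\mathrm E|V_n(s)-\bar F(s)|.$$

**Theorem 3.1.** *Under Condition $\mathscr W_0$, the variances of $V_n(s)$ and $\widehat{\bar F}_n(s)$ are $O(|W_n|^{-1})$, uniformly in $\|s\|\le R$. In particular, $\eta_n=O(|W_n|^{-1/2})$.*

**Theorem 3.2.** *Assume Condition $K(d)$, that $\eta_n\to0$, and that $G\bar F$ is continuous at each $t_j$. Then*

$$a_n\big(\widehat H_n(t_j)-\widetilde H_n(t_j)\big)_{j=1}^p\xrightarrow{d}\mathscr N(0,\sigma_H).$$

### 3.2 Asymptotic normality of the estimators

The next three statements are numbered as in [14].

**Theorem 3.3.** *Assume Conditions $K(d)$ and $\mathscr W_0$, and that $G\bar F$ is continuous at each $t_j$. Then*

$$a_n\big(\widehat H_n(t_j)-\mathrm E\widehat H_n(t_j)\big)_{j=1}^p\xrightarrow{d}\mathscr N(0,\sigma_H).$$

**Corollary 1.** *Assume Conditions $K(d)$, $K(d,m)$ and $\mathscr W_0$, that $b_n^{d+2m}|W_n|\to0$, and that $G\bar F$ is of class $C^m$ near each $t_j$. Then*

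$$a_n\big(\widehat H_n(t_j)-\beta^2G(t_j)\bar F(t_j)\big)_{j=1}^p\xrightarrow{d}\mathscr N(0,\sigma_H).$$

**Theorem 3.4.** *Under the assumptions of Corollary 1, each $\bar F(t_j)$ is positive and*

$$a_n\big(\widehat G_n(t_j)-\beta G(t_j)\big)_{j=1}^p\xrightarrow{d}\mathscr N(0,\sigma_G),\qquad \sigma_G=\Big[\frac{G(t_j)}{\bar F(t_j)}\,\kappa_{jl}\Big]_{j,l=1}^p.$$

**Theorem 3.5.** *Theorem 3.4 remains true if Condition $\mathscr W_0$ is replaced by ergodicity of $\mathbf X$ and the other assumptions are kept.*

**Remark 1** (comparison with [14]).

(a) *Regularity.* Continuity and smoothness of $G\bar F$ are not listed in Theorems 3.3 and 3.4 of [14]. Their proofs invoke Theorem 3.1 and formula (4.12) of that paper, which assume them. Some such assumption is unavoidable: changing $G$ only at $\pm t_1$ affects neither (2.1) nor the estimators, but it changes the asserted limit.

(b) *Opposite points.* In [14] all off-diagonal covariances are $0$. This agrees with our matrices except when $t_l=-t_j$, where the printed value is in general incorrect. For even $K$, for example, $\widehat H_n(t)$ and $\widehat H_n(-t)$ differ only through pairs that cross the boundary of $W_n$.

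(c) *Dependence.* The same i.i.d. representation is assumed in [14]. Condition $\mathscr W$ there involves convergence of $\sum_i|i|^{5d/2}\|\mathbf X_i-\mathbf X_i^\star\|_2$ and constraints linking $b_n$ to a sequence $m_n$. The size of a difference of configurations is left undefined. We read it as the total variation norm, that is, the number of points in the symmetric difference. Then $\delta_i\le\|\mathbf X_i-\mathbf X_i^\star\|_2$, so $\mathscr W$ implies $\mathscr W_0$. Remark 2 covers another natural reading. The representation alone makes $\mathbf X$ ergodic, so Theorem 3.5 gives the result for $\widehat G_n$ under any reading.

## 4 Proofs

We take $n$ large and write $W,a,b$ for $W_n,a_n,b_n$. The constants $C$, and those implied by $O(\cdot)$, are deterministic and do not depend on $n$.

### 4.1 Proof of Theorem 3.1

Let $\|s\|\le R$, and let $\Phi$ be $|W|V_n(s)$ or $|W|\widehat{\bar F}_n(s)$, viewed as a function of the configuration. The contribution of a location $u\in W$ depends only on the points in $B(u,2R)$. Hence $\Phi$ depends only on the cells that meet $\Lambda_n$. Their index set $I_n$ satisfies $|I_n|\le C|W|$.

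Changing the configuration in one cell affects only locations within distance $2R$ of that cell. This region has bounded volume. It also contains a bounded number of points counted by $\widehat{\bar F}_n(s)$, because those points are more than $R$ apart. Changing the cells one at a time, we obtain

$$|\Phi(\mathbf x)-\Phi(\mathbf x')|\le C\sum_{i\in I_n}\mathbf 1(\mathbf x\cap\Delta_i\ne\mathbf x'\cap\Delta_i)\qquad(\mathbf x,\mathbf x'\in N_{lf}).\tag{4.1}$$

Resampling $\varepsilon_l$ changes $\mathbf X_i$ with probability $\delta_{i-l}^2$. By (2.3) and Minkowski's inequality,

$$\operatorname{Var}\Phi\le C\sum_l\Big(\sum_{i\in I_n}\delta_{i-l}\Big)^2\le C|I_n|\Big(\sum_i\delta_i\Big)^2\le C|W|.\qquad\square$$

**Remark 2.** Moving a point by a distance $r$ changes $|W|V_n(s)$ by at most $Cr$, and adding or deleting a point changes it by at most $C$. So the same proof bounds $\eta_n$ if $\delta_i$ is instead the $L^2$ norm of the matching distance between $\mathbf X_i$ and $\mathbf X_i^\star$ (the least total displacement plus number of unmatched points). Theorem 3.3 and Corollary 1 use Theorem 3.1 only through this bound.

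### 4.2 Proof of Theorem 3.2

Fix $c\in\mathbb R^p$ and put $\sigma^2=c^\top\sigma_Hc$. By the Cramér-Wold device, it suffices to show that

$$M=a\sum_jc_j\big(\widehat H_n(t_j)-\widetilde H_n(t_j)\big)\xrightarrow{d}\mathscr N(0,\sigma^2).$$

The function $k(s)=a^{-1}\sum_jc_jK((s-t_j)/b)$ vanishes unless $0<\|s\|<R$, and

$$\sup|k|\le C/a,\qquad \int|k(s)|\,ds\le Cb^d/a=Ca/|W|.\tag{4.2}$$

Let $w(u,s)=\beta^2k(s)G(s)h_uh_{u+s}$, and let $\iint$ denote integration over $(u,s)\in W\times\mathbb R^d$. Then $\iint|w|\le Ca$, and $M=S-A$ with

$$S=\sum_{(u,v)\in\mathscr P(\mathbf X)}\mathbf 1_W(u)k(v-u),\qquad A=\iint w.$$

*Step 1: inserting a pair.* Let $u\in W$ and $w(u,s)\neq0$. No point of $\mathbf X$ is within distance $R$ of $u$ or $u+s$. Inserting these two points therefore creates the isolated pairs $(u,u+s)$ and $(u+s,u)$, and neither creates nor destroys any other. The insertion changes $w(u',s')$ only for $u'\in B(u,3R)$, so it changes $A$ by at most $C\int|k|$. Thus

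$$J(u,s):=M(\mathbf X\cup\{u,u+s\})-M(\mathbf X)=k(s)+\mathbf 1_W(u+s)k(-s)+O(b^d/a).\tag{4.3}$$

In particular, $|J|\le C/a$ wherever $w\ne0$.

*Step 2: the GNZ formula.* When $h_uh_v=1$, (3.1) gives $\lambda(u,\mathbf X)\lambda(v,\mathbf X\cup\{u\})=\beta^2G(v-u)$. For bounded measurable $\Psi$, apply (2.2) to

$$f(u,v,\mathbf x)=\mathbf 1_W(u)k(v-u)h(u,\mathbf x)h(v,\mathbf x)\Psi(\mathbf x\cup\{u,v\}).$$

The right side converges absolutely, so $S$ is integrable and

$$\mathrm E[S\,\Psi(\mathbf X)]=\mathrm E\iint w(u,s)\,\Psi(\mathbf X\cup\{u,u+s\}).\tag{4.4}$$

Take $\Psi=e^{\mathrm i\theta M}$ with $\theta\in\mathbb R$, and subtract $\mathrm E[Ae^{\mathrm i\theta M}]$. With $Q=\iint wJ$, the inequality $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ gives

$$\mathrm E\big[Me^{\mathrm i\theta M}\big]=\mathrm E\Big[e^{\mathrm i\theta M}\iint w\,(e^{\mathrm i\theta J}-1)\Big]=\mathrm i\theta\,\mathrm E\big[Qe^{\mathrm i\theta M}\big]+O(\theta^2/a).\tag{4.5}$$

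*Step 3: $Q\to\sigma^2$ in $L^1$.* The indicator in (4.3) equals $1$ unless $u$ is within distance $R$ of the boundary of $W$. Such $u$ fill a fraction $O(|W|^{-1/d})$ of $W$. By (4.2),

$$Q=\beta^2|W|\int k(s)\big(k(s)+k(-s)\big)G(s)V_n(s)\,ds+O\big(b^d+|W|^{-1/d}\big).$$

Again by (4.2), replacing $V_n$ by $\bar F$ causes an error of at most $C\eta_n$ in $L^1$. Expand $k$ and substitute $s=t_j+bz$. The main term becomes

$$\beta^2\sum_{j,l}c_jc_l\int K(z)\Big[K\Big(z+\frac{t_j-t_l}b\Big)+K\Big(-z-\frac{t_j+t_l}b\Big)\Big](G\bar F)(t_j+bz)\,dz.$$

Since $K$ has bounded support, for large $n$ the first term in the bracket contributes only if $l=j$, and the second only if $t_l=-t_j$. By continuity of $G\bar F$ at $t_j$, the sum tends to $\sigma^2$.

*Step 4: conclusion.* Let $\varphi_n(\theta)=\mathrm Ee^{\mathrm i\theta M}$. By (4.5) and Step 3,

$$\big|\varphi_n'(\theta)+\sigma^2\theta\varphi_n(\theta)\big|\le|\theta|\,\mathrm E|Q-\sigma^2|+C\theta^2/a\longrightarrow0,$$

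uniformly on bounded intervals. So the derivative of $e^{\sigma^2\theta^2/2}\varphi_n(\theta)$ tends to $0$ uniformly on bounded intervals. As $\varphi_n(0)=1$, we get $\varphi_n(\theta)\to e^{-\sigma^2\theta^2/2}$, and Lévy's continuity theorem applies. $\square$

### 4.3 Proof of Theorem 3.3

Formula (4.4), with $\Psi=1$ and $c$ a coordinate vector, gives

$$\mathrm E\widehat H_n(t_j)=\mathrm E\widetilde H_n(t_j)=\beta^2\int K(z)(G\bar F)(t_j+bz)\,dz.\tag{4.6}$$

By Theorem 3.1, $\eta_n\to0$ and

$$a\,\mathrm E\big|\widetilde H_n(t_j)-\mathrm E\widehat H_n(t_j)\big|\le\beta^2a\eta_n=O(b^{d/2}).$$

The claim follows from Theorem 3.2 and Slutsky's lemma. $\square$

### 4.4 Proof of Corollary 1

By Taylor's formula and Condition $K(d,m)$, the right side of (4.6) equals $\beta^2G(t_j)\bar F(t_j)+O(b^m)$. Since $ab^m=(b^{d+2m}|W|)^{1/2}\to0$, Theorem 3.3 gives the claim. $\square$

### 4.5 Proof of Theorem 3.4

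Let $t=t_j$, $U=B(o,R)\cup B(t,R)$ and $N=|\mathbf X\cap U|$. Since $\lambda\le\beta$, (2.1) gives $r\,\mathbb P(N=r)\le\beta|U|\,\mathbb P(N=r-1)$ for $r\ge1$. These probabilities sum to $1$, so $\bar F(t)=\mathbb P(N=0)>0$.

Also by (2.1), $\mathrm E\widehat{\bar F}_n(t)=\beta\bar F(t)$. Theorem 3.1 then shows that $a(\widehat{\bar F}_n(t)-\beta\bar F(t))$ has $L^2$ norm $O(b^{d/2})$. Hence $\widehat{\bar F}_n(t)>0$ with probability tending to $1$, and on this event

$$a\big(\widehat G_n(t)-\beta G(t)\big)=\frac{a\big(\widehat H_n(t)-\beta^2G(t)\bar F(t)\big)-\beta G(t)\,a\big(\widehat{\bar F}_n(t)-\beta\bar F(t)\big)}{\widehat{\bar F}_n(t)}.$$

By Corollary 1 and Slutsky's lemma, these variables converge jointly to a centred normal vector with covariances $(\sigma_H)_{jl}/(\beta^2\bar F(t_j)\bar F(t_l))$. This matrix is $\sigma_G$, because $\bar F$ is even. $\square$

### 4.6 Proof of Theorem 3.5

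Let $t=t_j$. We check that Theorem 3.2 applies, and then compare $\widetilde H_n(t)$ directly with $\beta G(t)\widehat{\bar F}_n(t)$. The proof that $\bar F(t)>0$ did not use $\mathscr W_0$.

*Step 1: $\eta_n\to0$.* Since $\lambda\le\beta$, (2.1) and (2.2) give, for Borel sets $D,D'$,

$$\mathbb P(\mathbf X\text{ meets }D)\le\beta|D|,\qquad \mathbb P(\mathbf X\text{ meets }D\text{ and }D')\le\beta^2|D||D'|+\beta|D\cap D'|.\tag{4.7}$$

If $h_s\ne h_{s+y}$, then $\mathbf X$ meets the shell $D(s,y)=\{x:|\,\|x-s\|-R\,|\le\|y\|\}$. For $\|y\|\le2R$ its volume is at most $C\|y\|$, so

$$|\bar F(s+y)-\bar F(s)|\le\mathrm E|V_n(s+y)-V_n(s)|\le C\|y\|.\tag{4.8}$$

The mean ergodic theorem [12, Chapter 10] states that $|W|^{-1}\int_Wf(\mathbf X-u)\,du\to\mathrm Ef(\mathbf X)$ in $L^1$ for ergodic $\mathbf X$ and bounded measurable $f$. Thus $V_n(s)\to\bar F(s)$ in $L^1$ for each $s$. By (4.8), the convergence is uniform on $B(o,R)$.

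*Step 2: the denominator.* Let $L=|W|(\widehat{\bar F}_n(t)-\beta V_n(t))$. By (2.1) and the deterministic bound (4.1),

$$\mathrm EL^2=\beta\,\mathrm E\int_Wh_uh_{u+t}\big(L(\mathbf X\cup\{u\})-L(\mathbf X)\big)\,du\le C|W|.\tag{4.9}$$

*Step 3: the compensator.* We claim that

$$\mathrm E\big|\widetilde H_n(t)-\beta^2G(t)V_n(t)\big|\le Cb^m.\tag{4.10}$$

As $K\ge0$, we have $\int z_1^2K(z)\,dz>0$, so $m\le2$. For a random variable $\xi$ with $|\xi|\le1$, let $f(s)=\mathrm E[\xi V_n(s)]$. We first show that, near $t$, the derivatives of $f$ of orders $0,\dots,m-1$ are bounded and Lipschitz, uniformly in $n$ and $\xi$. For $m=1$ this follows from (4.8).

For $m=2$, write $\nabla_yf(s)=f(s+y)-f(s)$. A shift of the integration variable gives

$$|W|\,\nabla_y\nabla_{y'}V_n(s)=\int\big(\mathbf 1_{W+y}(u)h_{u-y}-\mathbf 1_W(u)h_u\big)\big(h_{u+s+y'}-h_{u+s}\big)\,du.$$

By stationarity,

$$|\nabla_y\nabla_{y'}f(s)|\le\frac{|W\triangle(W+y)|}{|W|}\,\beta|D(s,y')|+\mathbb P\big(\mathbf X\text{ meets }D(o,y)\text{ and }D(s,y')\big).$$

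Take $s$ near $t$ and $y,y'$ small. Since $0<\|t\|<2R$, the spheres of radius $R$ about $o$ and $s$ cross transversally, uniformly in $s$; for $d=1$ they are disjoint. Using $\|x\|$ and $\|x-s\|$ as two local coordinates near their intersection gives $|D(o,y)\cap D(s,y')|\le C\|y\|\|y'\|$. By (4.7), we obtain $|\nabla_y\nabla_{y'}f(s)|\le C\|y\|\|y'\|$. The mollifications of $f$ therefore have uniformly bounded second derivatives near $t$, and $f$ has a Lipschitz gradient, as required.

The choice $\xi=1$ gives the same regularity for $\bar F$. It passes to $G=(G\bar F)/\bar F$, and hence to $Gf$. Taylor's formula and Condition $K(d,m)$ now yield

$$\mathrm E\big[\xi\big(\widetilde H_n(t)-\beta^2G(t)V_n(t)\big)\big]=\beta^2\int K(z)\big((Gf)(t+bz)-(Gf)(t)\big)\,dz=O(b^m),$$

uniformly in $\xi$. Taking for $\xi$ the sign of $\widetilde H_n(t)-\beta^2G(t)V_n(t)$ proves (4.10).

*Step 4: conclusion.* By (4.9) and (4.10),

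$$a\,\mathrm E\big|\widetilde H_n(t)-\beta G(t)\widehat{\bar F}_n(t)\big|\le C(ab^m+b^{d/2})\to0.$$

Theorem 3.2 then gives $a(\widehat H_n(t_j)-\beta G(t_j)\widehat{\bar F}_n(t_j))_{j=1}^p\xrightarrow{d}\mathscr N(0,\sigma_H)$. By Steps 1 and 2, $\widehat{\bar F}_n(t_j)\to\beta\bar F(t_j)>0$ in probability. Dividing by $\widehat{\bar F}_n(t_j)$ and applying Slutsky's lemma finishes the proof. $\square$
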